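# Finding Similar Solutions under Tree Rearrangement and Edit Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $n$ solutions at pairwise distance at most $k$ from a list is a clique problem, and choosing them greedily is incomplete. For Hamming distance the problem is known to be fixed-parameter tractable in $k$ alone. We prove the same for binary phylogenies on a common taxon set under nearest neighbor interchange (NNI), rooted subtree prune and regraft (rSPR), and tree bisection and reconnection (TBR), and for strings under Levenshtein distance. One deterministic algorithm, which only needs to know which pairs are close, covers all these cases. We also prove a Helly theorem for tree space: under NNI, rSPR and TBR, every intersection of balls of radius $k$ is the intersection of a number of them that is bounded in terms of $k$. Using this, we show that finding a consensus tree within distance $k$ of arbitrarily many given trees is fixed-parameter tractable in $k$. Our running times for similar sets are triply exponential in $k\log k$, and doubly exponential in $k$ for Hamming distance. Under the Exponential Time Hypothesis, a doubly exponential dependence is necessary (for Levenshtein distance, over unbounded alphabets).

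## 1 Introduction

A solver often returns more solutions than its user can inspect. A large group of nearly identical solutions can be inspected as one, so it is useful to find such groups. What "nearly identical" means depends on the domain.

**Phylogeny reconstruction.** Two evolutionary trees are similar if a few rearrangements turn one into the other. Moving one subtree can change almost every clade, so the Hamming distance between sets of clades does not capture this. An expert may want the largest group of mutually similar trees, or one tree that is close to all the given ones.

**Planning.** Inserting one action at the start of a plan shifts all the others. The edit distance between the two plans is one, while their Hamming distance may be their whole length.

Eiter, Erdem, Erdogan and Fink (2011) introduced methods for such tasks in Answer Set Programming (ASP), with an emphasis on domain-specific distances. Their complete methods either solve a clique problem on the list of all solutions or encode $n$ copies of the program. Their cheaper methods add one solution at a time and are incomplete. This raises the question of how many of those choices have to be reconsidered to regain completeness, and at what cost.

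Our contributions are the following.

- We introduce a property of distance measures, the *hub bound*, and prove it for NNI, rSPR, TBR, Levenshtein and Hamming distance (Sections 6 and 7).
- For every measure with a hub bound we prove a Helly theorem. It implies that the number of choices the iterative method must get right is bounded in terms of $k$ (Theorem 1).
- For every such measure we find a largest $k$-similar set among $M$ listed solutions in time $f(k)M^{O(1)}$, given the close pairs (Theorems 2 and 3).
- We show that finding a center tree under NNI, rSPR or TBR is fixed-parameter tractable in the radius alone (Theorem 4).
- We show that $f$ must be at least doubly exponential under the Exponential Time Hypothesis (ETH), and that the diverse problem is NP-hard for constant $k$ (Theorem 5).

The closest earlier results concern Hamming distance: the algorithm of Eiben et al. (2022) and the Helly theorem of Alon, Jin and Sudakov (2024). Both use that the distance is a sum over fixed coordinates, which fails for the other four measures. Section 8 gives a fuller comparison.

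## 2 Distance Measures

A *distance measure* $d$ is an integer-valued metric. We write $B(r,R)$ for the set of points within distance $R$ of $r$.

**Phylogenies.** A *phylogeny* on a set $L$ of at least three taxa is a tree with leaf set $L$ whose other vertices have degree three. Trees that are isomorphic by a map fixing $L$ are the same phylogeny. In a *rooted* phylogeny, one leaf is a designated root taxon and edges are oriented away from it.

- An *NNI* move exchanges two subtrees attached at opposite ends of an inner edge.
- A *TBR* move deletes an edge and suppresses vertices of degree two. It then joins the two components by a new edge whose ends subdivide one edge in each. A component that is a single leaf is joined at that leaf.
- An *rSPR* move, on a rooted phylogeny, is a TBR move that reattaches the lower component at its top.

Each distance is the least number of moves between two phylogenies.

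**Plans.** A plan is a string of actions. The *Hamming distance* counts the positions where two strings differ, after padding them to equal length with a dummy action. The *Levenshtein distance* is the least number of insertions, deletions and substitutions between them. The alphabet is arbitrary.

We call these *the five measures*. Robinson–Foulds distance and the nodal distance used by Eiter et al. embed isometrically in Hamming space, so our upper bounds for Hamming distance apply to them too.

**Hubs.** A *hub system* on a ball assigns to each point $x$ of the ball a finite set $H(x)$ of arbitrary objects, and a cost $c(x,z)\in\frac12\mathbb Z$ to each $z\in H(x)$. For all $x,y$ in the ball we require:

- **(H1)** every $z\in H(x)\cap H(y)$ satisfies $c(x,z)+c(y,z)\ge d(x,y)$;
- **(H2)** some $z\in H(x)\cap H(y)$ satisfies $c(x,z)+c(y,z)\le d(x,y)$.

Taking $x=y$ in (H1) shows that costs are nonnegative.

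A nondecreasing function $h$ is a *hub bound* for $d$ if every ball of integer radius $R\ge1$ has a hub system with $|H(x)|\le h(R)$ for all $x$. The function $h$ may not depend on the number of taxa, the string length or the alphabet.

## 3 Computational Problems

Each solution of an ASP program determines a point, such as a phylogeny or a plan. Different solutions may determine the same point. Fix an integer $k\ge1$.

Two points or solutions are *$k$-close* if their distance is at most $k$. A set is *$k$-similar* if its members are pairwise $k$-close. It is *$k$-diverse* if distinct members have distance at least $k$.

> **$n$ $k$-SIMILAR SOLUTIONS** (resp. **$n$ $k$-DIVERSE SOLUTIONS**), offline version.
> Given a list of $M$ solutions and integers $n,k$, find a $k$-similar (resp. $k$-diverse) set of $n$ of them, if there is one.

> **$k$-CLOSE SOLUTION.**
> Given a program and a set $S$ of its solutions, find a solution outside $S$ that is $k$-close to every member of $S$, if there is one.

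> **CENTER PHYLOGENY.**
> Given a set $S$ of phylogenies on $L$ and an integer $k$, find any phylogeny on $L$ that is $k$-close to every member of $S$, if there is one.

The *iterative method* (Online Method 2 of Eiter et al.) repeatedly solves $k$-CLOSE SOLUTION and adds the answer to $S$.

A problem is *fixed-parameter tractable* (FPT) in $k$ if it can be solved in time $f(k)$ times a polynomial in the input size, where $f$ is computable and the degree does not depend on $k$.

## 4 Complexity Results

Table 1 summarizes the results. All proofs are in Appendix A.

**Table 1.** Complexity with parameter $k$. Polynomial factors are omitted.

| Problem | Measures | Upper bound | Lower bound |
|---|---|---|---|
| $n$ $k$-similar solutions, offline | NNI, rSPR, TBR, Levenshtein | $2^{2^{(k+1)^{O(k)}}}$ | not $2^{2^{o(k)}}$, under ETH |
| $n$ $k$-similar solutions, offline | Hamming | $2^{2^{O(k)}}$ | not $2^{2^{o(k)}}$, under ETH |
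| Center phylogeny | NNI, rSPR, TBR | FPT | NP-hard for unrestricted $k$ |
| $n$ $k$-diverse solutions, offline | all five | | NP-hard for $k=5$ |

**Theorem 1.** *Let $d$ have hub bound $h$, and let $\lambda=2+2^{(2k+2)h(2k)}$.*

1. *Every finite set $S$ of points has a subset $S_0$ of size at most $\lambda$ with $\bigcap_{s\in S_0}B(s,k)=\bigcap_{s\in S}B(s,k)$.*
2. *Every maximal $k$-similar set $K$ of solutions has a subset of size at most $\lambda$ from which the iterative method, run until it stops, yields exactly $K$, whatever the solver chooses.*
3. *$k$-CLOSE SOLUTION can be solved with at most $\lambda+1$ solver calls, each asking for a solution outside $S$ that satisfies at most $\lambda$ distance constraints.*

Part 2 suggests trying all $M^{O(\lambda)}$ starting sets. The next theorem removes $k$ from the exponent. The *closeness graph* has the solutions as vertices and the $k$-close pairs as edges.

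**Theorem 2.** *There is a deterministic algorithm that finds a largest $k$-similar set from the closeness graph alone. If $d$ has hub bound $h$, it runs in time $f(k)M^{O(1)}$, where $f$ depends only on $h$ and the exponent is an absolute constant.*

Some condition on $d$ is needed, because every graph is the closeness graph, for $k=1$, of a metric with values 1 and 2.

**Theorem 3.** *Each of the five measures has a hub bound $(R+1)^{O(R)}$. For each of them, offline $n$ $k$-SIMILAR SOLUTIONS is FPT in $k$, with the running time in Table 1.*

**Theorem 4.** *Under each of NNI, rSPR and TBR, CENTER PHYLOGENY is FPT in $k$, with no restriction on the number of trees. It is NP-hard when $k$ is unrestricted.*

**Theorem 5.** *Consider any of the five measures, with an unbounded alphabet in the case of Levenshtein distance. Under ETH, offline $n$ $k$-SIMILAR SOLUTIONS cannot be solved in time $2^{2^{o(k)}}$ times a polynomial. Offline $n$ $k$-DIVERSE SOLUTIONS is NP-hard for $k=5$.*

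**Discussion.** In the classification of Eiter et al., the similar and diverse problems have the same complexity. Theorems 3 and 5 separate them once the solutions are listed and $k$ is the parameter. Our bounds classify the problems; they are far too large to predict practical performance.

## 5 Computing Similar Solutions

### 5.1 Two Consequences of a Hub Bound

A *semi-ladder* of length $m$ is a sequence of pairs of points $(a_1,b_1),\dots,(a_m,b_m)$ such that

$$d(a_i,b_i)>k\ \text{ for all } i,\qquad d(a_i,b_j)\le k\ \text{ for all } i<j.$$

It records a process in which each new constraint $a_i$ excludes a point $b_i$ that all earlier constraints allowed.

**Proposition 1.** *If $d$ has hub bound $h$, every semi-ladder has length at most $2+2^{(2k+2)h(2k)}$.*

In the rest of this section, $\lambda\geq 1$ is any upper bound on the length of semi-ladders. Write $N[x]$ for the set of solutions $k$-close to $x$, including $x$. Write $\omega(C)$ for the size of a largest $k$-similar subset of $C$.

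**Proposition 2.** *Let $d$ have hub bound $h$, let $t\ge1$ be an integer, and put $\gamma=2h(kt)M^{1/t}$. Every nonempty set $C$ of listed solutions contains an $x$ with $|N[x]\cap C|\le\gamma\,\omega(C)$.*

### 5.2 A Complete Incremental Method

Proposition 1 will bound the depth of a backtracking search. The next proposition bounds the total size of the subproblems created in one step.

**Proposition 3.** *Let $\lambda$ and $\gamma$ be as above, and suppose that $w\ge1$ and $\omega(C)\le w$. In polynomial time, and without knowing $h$, $\lambda$ or $t$, one can compute a set $X=\mathrm{Branch}(C,w)\subseteq C$ that meets every $k$-similar $w$-subset of $C$ and satisfies*

$$\sum_{x\in X}|N[x]\cap C|\le\beta|C|,\qquad\text{where }\ \beta=2(2\gamma)^{\lambda+1}(1+2\ln M).$$

**Algorithm 1.** $\mathrm{Search}(C,w)$

*Require:* a set $C$ of solutions with $\omega(C)\le w$.
*Ensure:* a $k$-similar $w$-subset of $C$, or failure if there is none.

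1. Put $U=\{x\in C: C\subseteq N[x]\}$, $\ C'=C\setminus U$ and $w'=w-|U|$.
2. If $w'=0$, return $U$.
3. For each $x\in\mathrm{Branch}(C',w')$: if $\mathrm{Search}(C'\cap N[x],w')$ returns a set $K$, return $K\cup U$.
4. Fail.

We run Search on the whole list for $w=M,M-1,\dots$ and stop at the first success. Each failure establishes the precondition of the next run.

## 6 Computing Similar Phylogenies

A tree $x\in B(r,R)$ differs from $r$ at a few places. To obtain a hub for $x$ and $y$, we restore $r$ wherever only one of them differs from it. The remaining modifications are near places known to both trees, so each tree can list the possibilities without seeing the other. The difficulty is to do this without losing any distance.

### 6.1 Nearest Neighbor Interchange

A shortest NNI sequence may have to destroy splits shared by its endpoints (Li et al. 1996). It still decomposes into independent regions of bounded size, and this is enough.

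**Proposition 4.** *NNI distance has a hub bound $(R+1)^{O(R)}$.*

### 6.2 Subtree Transfers

A TBR or rSPR move can link distant parts of a tree, and restoring one part need not give a tree.

**Example 1.** The trees obtained from $r$ by moving one fixed leaf are pairwise at distance at most one, and there are arbitrarily many of them. They share a hub of cost $\frac12$: the forest in which that leaf is detached.

Restoring $r$ can also close a cycle. We therefore use graphs as hubs and define costs through the Euler characteristic.

**Proposition 5.** *TBR and rSPR distance have a hub bound $(R+1)^{O(R)}$.*

## 7 Computing Similar Plans

For strings the difficulty is periodicity. An insertion inside a long periodic stretch may cause a mismatch only at the end of the stretch. That position is nevertheless determined by $r$, the place of the insertion and two small shifts.

**Proposition 6.** *Hamming distance has hub bound $3^R$. Levenshtein distance has a hub bound $(R+1)^{O(R)}$.*

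## 8 Related Work

**Related work on similar and diverse solutions.** Eiben et al. (2022) prove that finding a large set of binary vectors of small Hamming diameter is FPT in the diameter. They use sunflowers and also allow some missing entries. Fixed-parameter tractability in the Hamming case is therefore theirs; Table 1 adds matching doubly exponential bounds. The frameworks for diverse solutions of Baste et al. (2022) and Kumabe (2024) include the number of solutions in the parameter.

**Related work on consensus.** Closest String is NP-hard (Frances and Litman 1997) and FPT in the radius (Gramm et al. 2003), also when swaps are allowed (Gabory et al. 2025). The closest result for trees that we know is an algorithm of Chauve et al. (2017), FPT in the radius, for a distance that removes single leaves. Whidden et al. (2014) give a heuristic for minimizing the sum of rSPR distances. Algorithms for a common agreement forest of many trees do not give Theorem 4, since trees within one move of a center can require arbitrarily many blocks in such a forest.

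**Related work on the techniques.** Alon et al. (2024) show that Hamming balls of radius $k$ have Helly number $2^{k+1}$. Semi-ladders, and the refinement loop in Theorem 1(3), are due to Fabiański et al. (2019). Hub systems are a local form of the 2-hop labels of Cohen et al. (2003), with hubs allowed outside the space.

Several other ingredients have precedents:

- editing strings toward a reference, in the index of Cole et al. (2004);
- ball growing (Awerbuch 1985);
- the good sets of Malliaris and Shelah (2014), which our rigid sets resemble;
- agreement forests for networks (Klawitter 2020);
- monadic second-order logic for tree distances (Kelk et al. 2016);
- complementary codewords in hardness proofs for diameter problems (Fleischmann et al. 2023).

## 9 Conclusion

A hub bound yields both a Helly theorem and a complete fixed-parameter method for similar solutions. It holds for three standard tree rearrangement distances and for edit distance.

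Except for Hamming distance, our upper and lower bounds are roughly one exponential apart. We also do not know whether unrooted SPR distance, or the edit distance with transpositions mentioned by Eiter et al., has a hub bound.

## Appendix A Proofs of Theorems

The theorems come first. The proofs of the propositions follow and do not use the theorems.

We need one fact about tree distances. For $B\subseteq L$, let $x[B]$ be the smallest subtree of $x$ containing $B$. An *agreement forest* of $x$ and $y$ is a partition of $L$ into blocks $B$ such that:

- the subtrees $x[B]$ are vertex-disjoint, and so are the subtrees $y[B]$;
- $x[B]$ and $y[B]$ coincide up to subdivision (as rooted trees, in the rooted case).

The least number of blocks is $d(x,y)+1$, where $d$ is TBR distance in the unrooted case (Allen and Steel 2001) and rSPR distance in the rooted case (Bordewich and Semple 2005).

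### Proof of Theorem 1

(1) Start with $S_0=\emptyset$. While some point $b$ is $k$-close to all of $S_0$ but not to some $a\in S$, add $a$ to $S_0$. The successive pairs $(a,b)$ form a semi-ladder. By Proposition 1 there are at most $\lambda$ steps.

(2) Apply (1) to $K$, obtaining $K_0$. A solution that is $k$-close to all of $K_0$ is $k$-close to all of $K$, and so belongs to $K$ by maximality. Hence the method, started from $K_0$, adds only members of $K$. It cannot stop while a member of $K$ is missing.

(3) Start with $S_0=\emptyset$ and ask for a solution $b\notin S$ that is $k$-close to all of $S_0$. If there is none, the answer is negative. If $b$ is $k$-close to all of $S$, return it. Otherwise add some $a\in S$ with $d(a,b)>k$ to $S_0$ and repeat. The pairs $(a,b)$ again form a semi-ladder. ∎

### Proof of Theorem 2

*Correctness.* In Algorithm 1 we have $\omega(C')=\omega(C)-|U|\le w'$, so recursive calls satisfy the precondition. Any set returned is $k$-similar and has size $w$.

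Conversely, let $K\subseteq C$ be $k$-similar of size $w$. It is maximal in $C$, so it contains $U$. If $w'>0$, the branching set contains some $x\in K\setminus U$, and $K\setminus U\subseteq C'\cap N[x]$. The latter set is smaller than $C$, because $x\notin U$. By induction on $|C|$, the call on it succeeds.

*Running time.* Consider a chain of calls on $C_1\supset C_2\supset\cdots$ that branch on $x_1,x_2,\dots$. For each $i$ there is a $y_i\in C_i\setminus N[x_i]$. For $j>i$ we have $y_j\in C_j\subseteq N[x_i]$. Thus the pairs $(x_i,y_i)$ form a semi-ladder, and the depth is at most $\lambda$.

By Proposition 3, the sets at depth $j$ have total size at most $\beta^jM$. They are nonempty, so each run makes at most $(\lambda+1)\beta^\lambda M$ calls.

Take $t=\lambda(\lambda+1)$. Then

$$(2\gamma)^{\lambda(\lambda+1)}=(4h(kt))^tM\qquad\text{and}\qquad(1+2\ln M)^\lambda\le\lambda!\,eM^2,$$

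where the second bound uses $u^\lambda\le\lambda!\,e^u$. There are at most $M$ runs, and each call takes polynomial time. The theorem follows with

$$f(k)=(\lambda+1)!\;2^\lambda\,(4h(kt))^t.\tag{A1}$$

∎

### Proof of Theorem 3

The hub bounds are Propositions 4–6. Whether $d(x,y)\le k$ can be decided in polynomial time for strings. For trees it can be decided in time $(k+1)^{O(k)}$ times a polynomial (DasGupta et al. 1997; Allen and Steel 2001; Bordewich and Semple 2005). So we can build the closeness graph and apply Theorem 2.

For $h(R)=(R+1)^{O(R)}$, equation (A1) gives $f(k)=2^{(k\lambda)^{O(1)}}$. Proposition 1 gives $\lambda=2^{(k+1)^{O(k)}}$.

For Hamming distance we use a theorem of Füredi (1984), as in Alon et al. (2024). It states that if $A_1,\dots,A_m,B_1,\dots,B_m$ are $\ell$-element sets with $|A_i\cap B_i|\le s$ for all $i$ and $|A_i\cap B_j|>s$ for all $i<j$, then $m\le\binom{2\ell-2s}{\ell-s}$. Represent strings of length $\ell>k$ by their sets of (position, letter) pairs and take $s=\ell-k-1$. This shows that we may take $\lambda=4^{k+1}$. If $\ell\le k$, all strings are $k$-close. ∎

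### Proof of Theorem 4

*Algorithm.* Fix $r\in S$. If some $s\in S$ has $d(r,s)>2k$, there is no center. Otherwise compute, for each $s$, a sequence of at most $2k$ moves from $r$ to $s$. This can be done with the distance algorithms cited above, by testing the polynomially many possible next moves at each step.

Run the loop from the proof of Theorem 1(3), with $b$ ranging over all phylogenies on $L$. It remains to find a phylogeny that is $k$-close to all of $S_0$, where $|S_0|\le\lambda$.

Every move can be performed on a fixed vertex set, by reusing each suppressed vertex for the subdivision. It then deletes and inserts at most six edges each, so it is specified by a bounded tuple of vertices. Suppose the edge relation of a tree is definable over $r$ in monadic second-order logic (MSO), with vertices as parameters. Then the legality of a specified move, and the edge relation after it, are MSO-definable too. In particular, each $s\in S_0$ is definable with $O(k)$ constants.

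Two trees represent the same phylogeny exactly when they have the same quartets (Semple and Steel 2003). That is, for all taxa $a,b,a',b'$, the $a$–$b$ and $a'$–$b'$ paths are disjoint in one tree if and only if they are disjoint in the other. This is an MSO condition. It covers the rooted case, since the root is a taxon.

Consequently the following is an MSO sentence whose length is bounded by a computable function of $k$:

> Some sequence of at most $k$ moves leads from $r$ to a tree $z$ such that, for each $s\in S_0$, some sequence of at most $k$ moves leads from $z$ to a tree with the same quartets as $s$.

By Courcelle's theorem (1990), an MSO sentence can be evaluated on a tree with marked vertices in time linear in the tree and computable in the sentence. We recover $z$ by fixing the vertices that specify its moves one at a time.

*Hardness.* For $u\in\{0,1\}^\ell$, let $T_u$ consist of a fixed backbone with a root taxon and $\ell$ pendant subtrees. The $i$th subtree is $(((a_i,b_i),c_i),d_i)$ if $u_i=0$, and $(((a_i,c_i),b_i),d_i)$ if $u_i=1$. One move of any of the three kinds changes a bit. Hence $d(T_u,T_v)\le\mathrm{Ham}(u,v)$.

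For an arbitrary phylogeny $z$ on these taxa, put $\bar z_i=1$ if $z$ has the quartet $a_ic_i|b_id_i$, and $\bar z_i=0$ otherwise. We claim that

$$d(z,T_v)\ge\mathrm{Ham}(\bar z,v).\tag{A2}$$

NNI and rSPR moves are TBR moves, so it suffices to prove this for TBR. The blocks of an optimal agreement forest can be separated in $T_v$ by deleting $d(z,T_v)$ edges. If $\bar z_i\ne v_i$, the four taxa with index $i$ do not lie in one block, so the subtree they span contains a deleted edge. These subtrees are disjoint, which proves (A2).

Thus $u\mapsto T_u$ is an isometry. Moreover, a set of binary strings has a center of radius $k$ exactly when its image does. The string problem is NP-hard (Frances and Litman 1997). ∎

### Proof of Theorem 5

It suffices to treat binary Hamming distance. It embeds isometrically in the tree measures by $u\mapsto T_u$. It embeds in Levenshtein distance by replacing bit $u_i$ with the letter $(i,u_i)$, since every letter absent from the other string needs its own edit.

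Let $G$ have $M$ vertices and maximum degree three. Independent Set is NP-hard on such graphs, and under ETH it has no $2^{o(M)}$ algorithm (Impagliazzo et al. 2001; Johnson and Szegedy 1999).

*Similar solutions.* Put $\ell=\lceil128\ln(8M)\rceil+1$. Choose $4M$ binary words of length $\ell$ with pairwise distances in $[7\ell/16,\,9\ell/16]$. By Hoeffding's inequality, each chosen word excludes a fraction of at most $2e^{-\ell/128}<1/(4M)$ of all words. So a greedy choice succeeds, in time polynomial in $M$. Complementing words keeps their distances in this interval.

Properly color the edges of $G$ with four colors. Give each vertex one block of length $\ell$ per color. The two ends of an edge receive an unused word and its complement in the block of its color. Every remaining block receives its own unused word.

Nonadjacent vertices are at distance at most $36\ell/16$. Adjacent vertices are at distance at least $\ell+21\ell/16=37\ell/16$. For $k=\lfloor36\ell/16\rfloor=O(\log M)$, the $k$-similar sets are exactly the independent sets. The stated running time would therefore be $2^{o(M)}$.

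*Diverse solutions.* Represent each vertex by the incidence vector of its edges, padded with private coordinates to weight three. Adjacent vertices have distance 4, and all other pairs have distance 6. ∎

### Proof of Proposition 1

For $1<i<m$ we have $d(a_1,b_i)\le k$ and $d(a_1,a_i)\le d(a_1,b_m)+d(a_i,b_m)\le2k$. Take a hub system on $B(a_1,2k)$ and define, for these $i$,

$$A_i=\{(z,c(a_i,z)):z\in H(a_i)\},$$

$$B_i=\{(z,s):z\in H(b_i),\ s\in\tfrac12\mathbb Z,\ 0\le s\le k-c(b_i,z)\}.$$

By (H1) and (H2), $A_i$ meets $B_j$ exactly when $d(a_i,b_j)\le k$. So $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\ne\emptyset$ for $i<j$.

By Frankl (1982), such a system with $|A_i|\le p$ and $|B_i|\le q$ has at most $\binom{p+q}{p}$ pairs. Here $p=h(2k)$ and $q=(2k+1)h(2k)$. Hence $m-2\le2^{(2k+2)h(2k)}$. ∎

### Proof of Proposition 2

Choose $r\in C$ and put $C_j=C\cap B(r,jk)$. Since $|C_0|\ge1$ and $|C_t|\le M$, some $j\in\{1,\dots,t\}$ satisfies $|C_j|\le M^{1/t}|C_{j-1}|$.

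Take a hub system on $B(r,jk)$. For each hub $z$, let

$$Q_z=\{y\in C_j:z\in H(y),\ c(y,z)\le k/2\}.$$

By (H1) this set is $k$-similar, so $|Q_z|\le\omega(C)$.

If $x,y\in C_j$ are $k$-close, then (H2) gives a common hub $z$ with $x\in Q_z$ or $y\in Q_z$. Hence $C_j$ has at most $2|C_j|h(kt)\omega(C)$ ordered $k$-close pairs, counting the pairs $(x,x)$.

For $x\in C_{j-1}$ we have $N[x]\cap C\subseteq C_j$. Averaging over $x\in C_{j-1}$ proves the claim. ∎

### Proof of Proposition 3

If $C$ is empty, return $\emptyset$. Otherwise order $C$ by repeatedly removing a vertex of minimum degree. Let $N^+[v]$ consist of $v$ and its later neighbors, and put $D=\max_v|N^+[v]|$. By Proposition 2, $D\le\gamma w$.

Every $k$-similar subset of $C$ lies in $N^+[v]$ for its first vertex $v$. So if $D<w$, return $\emptyset$. Otherwise put $\varepsilon=w/(2D)$, and note that $1/(2\gamma)\le\varepsilon\le1/2$.

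Call a nonempty set $Y\subseteq C$ *rigid* if every $u\in C$ satisfies

$$Y\subseteq N[u]\qquad\text{or}\qquad|Y\cap N[u]|<\varepsilon|Y|.$$

Every nonempty $Y_0\subseteq C$ has a rigid subset of size at least $\varepsilon^\lambda|Y_0|$, which can be found in polynomial time. Indeed, start with $Y=Y_0$, and replace $Y$ by $Y\cap N[u]$ whenever some $u$ violates the condition. Pairing each such $u$ with an element that it removes gives a semi-ladder, so there are at most $\lambda$ steps.

For each $v$, extract disjoint rigid sets from $N^+[v]$ in this way until fewer than $w/2$ elements remain. Altogether this produces at most $M^2$ sets, each of size at least $\varepsilon^\lambda w/2$.

We claim that every $k$-similar $w$-set $K\subseteq C$ contains an extracted set. Let $v$ be the first vertex of $K$. The sets extracted from $N^+[v]$ have total size at most $D$ and contain more than $w/2$ members of $K$. So one of them, say $Y$, has $|Y\cap K|\ge\varepsilon|Y|$. Each $u\in K$ has $Y\cap K\subseteq N[u]$, and hence $Y\subseteq N[u]$ by rigidity. Thus each member of $Y$ is $k$-close to all of $K$. Since $K$ is maximal in $C$, we get $Y\subseteq K$.

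It therefore suffices to hit all extracted sets. Give $x$ the weight $|N[x]\cap C|$. The total weight is at most $2D|C|$. The constant $2/(\varepsilon^\lambda w)$ is a fractional hitting set of weight at most $2\varepsilon^{-\lambda-1}|C|$. The greedy algorithm finds a hitting set whose weight is within a factor $1+\ln M^2$ of the fractional optimum (Chvátal 1979). ∎

### Proof of Proposition 4

We use the following count here and in the next proof.

**(C)** In a graph of maximum degree three, there are $2^{O(m+p)}$ sets of at most $m$ edges all of whose components meet a given set of $p$ vertices.

To see this, explore the edge set from the given vertices and record one bit for each edge encountered.

Identify each inner edge with the split of $L$ that it induces. Two phylogenies are one NNI move apart exactly when one arises from the other by replacing a single split.

Let $E$ be a set of inner edges of $r$. Contracting $E$ turns each component $J$ of $E$ into a vertex of degree $|J|+3$. The phylogenies that have all splits of $r$ outside $E$ arise by resolving these vertices independently, in $(2|J|+1)!!$ ways each. Write $x_J$ for the resolution used by $x$. The NNI graph on these phylogenies is the Cartesian product of the NNI graphs of the resolutions.

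Let $x\in B(r,R)$. It lacks at most $R$ splits of $r$. Call $E'$ *admissible for $x$* if $|E'|\le3R$ and every component of $E'$ contains a split that $x$ lacks. Let $H(x)$ consist of the phylogenies that have all splits of $r$ outside some admissible $E'$. By (C), $|H(x)|=(R+1)^{O(R)}$. With $c=d$, condition (H1) is the triangle inequality.

For (H2), take a shortest sequence from $x$ to $y$. It has at most $2R$ moves. Let $E$ be the set of splits of r that are missing from some tree of the sequence, so that $|E|\le3R$. The sequence lies in the product defined by $E$. Hence

$$d(x,y)=\sum_Jd(x_J,y_J).$$

Put $z_J=r_J$ if $r_J\in\{x_J,y_J\}$, and $z_J=x_J$ otherwise. Always $z_J\in\{x_J,y_J\}$, so $d(x,z)+d(z,y)\le d(x,y)$. The union of the components with $z_J\ne r_J$ is admissible for both $x$ and $y$. Thus $z\in H(x)\cap H(y)$. ∎

### Proof of Proposition 5

We treat both distances together and regard finite graphs as topological spaces. An *embedding* between graphs containing $L$ is an injective continuous map that fixes $L$. In the rooted case, graphs are oriented, embeddings preserve orientation, and equal edges must have equal orientation.

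Write $\chi(G)=|V(G)|-|E(G)|$. This is invariant under subdivision, and it counts the components of a forest. The characterization by agreement forests becomes

$$d(x,y)=\min\{\chi(F)-1:F\supseteq L\text{ embeds in both }x\text{ and }y\}.\tag{A3}$$

Indeed, an agreement forest gives $F=\bigcup_Bx[B]$. Conversely, any such $F$ is a forest, and its components partition $L$ into an agreement forest with at most $\chi(F)$ blocks.

**Step 1: costs and (H1).** A *network* is a graph containing $L$ that has a taxon in every component. For a phylogeny $x$ and a network $z$, put

$$c(x,z)=\min\{\chi(F):F\supseteq L\text{ embeds in both }x\text{ and }z\}-\frac{1+\chi(z)}2.$$

Let $F_1$ and $F_2$ attain the minima for $(x,z)$ and $(y,z)$. After subdividing $z$, we may regard them as subgraphs of $z$.

Their union meets every component of $z$. So $z$ can be built from the union by adding edges that each have an endpoint already present, and therefore $\chi(F_1\cup F_2)\ge\chi(z)$. Their intersection embeds in both $x$ and $y$. By (A3),

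$$d(x,y)\le\chi(F_1)+\chi(F_2)-\chi(F_1\cup F_2)-1\le c(x,z)+c(y,z).$$

Thus (H1) holds for any choice of networks as hubs.

**Step 2: the hub sets.** A move can be performed on a fixed vertex set by reusing suppressed vertices, and it then deletes at most six edges. So we can fix, for each $x\in B(r,R)$, a representative on the vertex set of $r$ that lacks at most $6R$ edges of $r$. Let $D(x)$ be the set of endpoints of those edges. Since degrees are preserved, a vertex outside $D(x)$ has the same incident edges in $r$ and in $x$.

Let $H(x)$ consist of the networks, up to isomorphism fixing $L$, that can be obtained as follows.

1. Choose a set of at most $112R$ edges of $r$, each component of which meets $D(x)$.
2. Delete these edges, and delete the vertices incident to three of them.
3. Attach a graph with at most $112R$ edges to their remaining endpoints.

By (C), $|H(x)|=(R+1)^{O(R)}$.

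It remains to prove (H2). Fix $x,y\in B(r,R)$ and an optimal agreement forest, with $b\le2R+1$ blocks. Let $F=\bigcup_Bx[B]\subseteq x$, and let $\psi:F\to y$ be the corresponding embedding.

**Step 3: $\psi$ fixes almost all of $r$.** Contracting the components of $F$ in $x$ gives a tree with $b$ marked vertices whose other vertices have degree three. Hence at most $\max(0,2b-3)\le4R$ edges of $x$ lie outside $F$. Let $Z$ be the set of edges of $r$ that are missing from $x$, from $y$ or from $F$. Then $|Z|\le16R$.

Call a vertex *stable* if it is a taxon, or if it is joined in $r-Z$ to three taxa by otherwise disjoint paths. In the second case, these three paths lie in both $F$ and $y$. The map $\psi$ sends their union onto the subtree of $y$ spanned by the same three taxa, which is that same union. So $\psi$ fixes every stable vertex.

At most $2|Z|$ vertices are not stable. To see this, delete the edges of $Z$ one at a time and track the union of all paths between taxa. A deletion removes from this union at most one maximal path whose inner vertices have degree two in it. So at most two vertices cease to have degree three in the union.

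Call an edge of $r$ *fixed* if it is outside $Z$ and both its ends are stable. At most $|Z|+6|Z|\le112R$ edges of $r$ are not fixed. Since $y$ is a tree, $\psi$ maps each fixed edge onto itself. Let $W$ be the graph formed by $L$ and the fixed edges. After reparametrizing edges, $\psi$ is the identity on $W$.

**Step 4: clusters and pieces.** Let $r',x',y'$ be the graphs formed by the edges of $r,x,y$ that are not in $W$. Because degrees agree, these three graphs have the same vertex set and the same number of edges.

Call their vertices that lie in $W$ *anchors*. Call the components of $r'$ *clusters*, and the components of $F\cap x'$ *pieces*. We record three facts.

- The anchors of a cluster are its vertices of degree less than three. In particular, every cluster has an anchor.
- Every piece has an anchor. Otherwise it would be a component of $F$ without a taxon.
- The map $\psi$ sends each piece to a connected subset of $y'$ with the same anchors, since it is injective and is the identity on $W$.

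A cluster has *type $x$* if it avoids $D(x)$. It has *type $y$* if it meets $D(x)$ but avoids $D(y)$. Otherwise it is *mixed*.

A cluster $K$ of type $x$ is also a component of $x'$. Hence $F\cap K$ is the union of the pieces that have an anchor in $K$. A cluster $K$ of type $y$ is a component of $y'$. Hence $\psi(F)\cap K$ is the union of the images of the pieces that have an anchor in $K$. In both cases such a piece has all its anchors in $K$, and we give it the type of $K$.

The remaining pieces have all their anchors in mixed clusters. Let $F_0$ be their union. It has at most $112R$ edges.

**Step 5: the common hub.** Let $z$ consist of $W$, all clusters of type $x$ or $y$, and a new copy of $F_0$ attached along its anchors. Define $\varphi:F\to z$ to be

- the identity on $W$ and on pieces of type $x$,
- the map $\psi$ on pieces of type $y$,
- the copying map on $F_0$.

These maps agree at the anchors. By Step 4 their images are otherwise disjoint, so $\varphi$ is an embedding.

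Every component of $z$ meets $\varphi(F)$ and hence contains a taxon, so $z$ is a network. It arises from $r$ by replacing the mixed clusters as in Step 2, and these clusters meet both $D(x)$ and $D(y)$. Therefore $z\in H(x)\cap H(y)$.

Let $F_1$ be $\varphi(F)$ together with the clusters of type $x$. By Step 4, $\varphi^{-1}$ extends by the identity on these clusters to an embedding of $F_1$ in $x$. Let $F_2$ be $\varphi(F)$ together with the clusters of type $y$. In the same way, $\psi\varphi^{-1}$ extends to an embedding of $F_2$ in $y$.

Finally, $F_1\cup F_2=z$ and $F_1\cap F_2=\varphi(F)$. Hence

$$c(x,z)+c(y,z)\le\chi(F_1)+\chi(F_2)-\chi(z)-1=\chi(F)-1=d(x,y).$$

∎

### Proof of Proposition 6

Introduce a letter $*$ at distance $\frac12$ from every other letter and from the gap symbol. All other pairs of distinct symbols have distance 1. This is a metric on symbols. The corresponding weighted Hamming distance and weighted alignment distance are therefore metrics (Sellers 1974), and they extend the unweighted ones. Taking them as costs gives (H1).

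**Hamming distance.** At each position where $x$ differs from $r$, allow the letter of $x$, the letter of $r$, or $*$. This defines a set $H(x)$ of at most $3^R$ strings. For (H2), let $z$ take the majority letter of $x,y,r$ at each position, and $*$ where all three differ.

**Levenshtein distance.** For indexing only, extend all strings to the right by infinitely many copies of a new letter. In an alignment, the *position in $x$* of a column is one plus the number of letters of $x$ to its left.

For each $x\in B(r,R)$, fix an optimal alignment with $r$. Let $P(x)$ be the set of positions in $x$ of its non-matching columns, so that $|P(x)|\le R$. Then:

**(S)** On any interval of positive integers that avoids $P(x)$, we have $x[p]=r[p+s]$ for a single shift $s$ with $|s|\le R$.

Given $x,y\in B(r,R)$, choose an optimal alignment that matches the next two letters whenever they are equal. One exists because $d(au,av)=d(u,v)$.

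Number its non-matching columns $1,\dots,e$, where $e=d(x,y)\le2R$. Let column $i$ have position $p_i$ in $x$ and $p_i+\sigma_i$ in $y$, so that $|\sigma_i|\le2R$. With $p_0=0$,

$$x[p]=y[p+\sigma_i]\ \text{ for }p_{i-1}<p<p_i,\qquad x[p_i]\ne y[p_i+\sigma_i].\tag{A4}$$

*Owners.* Say that $x$ *owns* column $i$ if $p_i\in P(x)$, and that $y$ owns it if $p_i+\sigma_i\in P(y)$. Both may hold.

Suppose neither holds. Let $q$ be the maximum of $p_{i-1}$ and of the elements of $P(x)\cup(P(y)-\sigma_i)$ below $p_i$. Either $q=p_i$, or (S) applies to both strings on the interval $(q,p_i]$, shifted by $\sigma_i$ for $y$. In the second case, (A4) gives shifts $s,s'$ of absolute value at most $3R$ such that

$$p_i=\min\{p>q:r[p+s]\ne r[p+s']\}.$$

In either case, $r$ and $q$ leave only $O(R^2)$ possibilities for $p_i$. We give this column exactly one owner:

- $x$, if $q\in P(x)$;
- otherwise $y$, if $q+\sigma_i\in P(y)$;
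- otherwise, when $q=p_{i-1}$, one owner of column $i-1$ (or $x$, if $i=1$).

Now each string can list the possible positions of the columns it owns, without knowing the other string. For each such column it guesses $\sigma_i$ and a starting point. The starting point is $0$, an element of its own set $P$ (shifted by $-\sigma_i$ in the case of $y$), or the value $p_{i-1}$ of its preceding column. It then guesses one of the $O(R^2)$ continuations, one of which is the starting point itself. This gives $(R+1)^{O(R)}$ possibilities in total.

*The hub.* Form $z$ from the alignment. Keep all matching columns. In a non-matching column, take

- $*$ if both strings own it,
- the entry of $y$ if only $x$ owns it,
- the entry of $x$ if only $y$ owns it.

Then remove the gaps. Each non-matching column contributes a total cost of one, so $c(x,z)+c(y,z)\le e$.

The string $z$ arises from $x$ by edits in the columns that $x$ owns. If $x$ owns column $i$ alone, then $p_i+\sigma_i\notin P(y)$. By (S), the entry of $y$ in that column is a gap or a letter of $r$ within $3R$ positions of $p_i$. So each edit has $O(R)$ possible forms. The same argument applies to $y$.

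Let $H(x)$ contain all strings that $x$ can generate by these guesses, in either role. Then $|H(x)|=(R+1)^{O(R)}$ and $z\in H(x)\cap H(y)$, which proves (H2). ∎
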